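# On the linear convergence of the constrained Newton method for non-parametric mixtures of exponential families

Claude

*Autonomous unpublished manuscript*

**Summary.** The constrained Newton method of Wang (2007) computes the non-parametric maximum likelihood estimate of a mixing distribution and was shown to converge, without a rate. We prove that, for a one-parameter exponential family on a compact interval, the unmodified algorithm converges linearly for every sample and every finitely supported start with positive likelihood. The estimate need not be non-degenerate or unique. For a non-degenerate estimate with $m$ interior support points, the asymptotic ratio of convergence is at most $1/4$ if $m\le2$ or if a diagonal dominance condition holds, and this constant is sharp. For each $m\ge4$, however, there are a binomial sample and a start for which the ratio exceeds $1-2^{3-m}$.

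*Keywords*: Constrained Newton method; Exponential family; Gradient function; Linear convergence; Mixture models; Non-parametric maximum likelihood

## 1. Introduction

Let $x_1,\dots,x_n$ be a sample to be fitted by a mixture density

$$f(x;G)=\int_\Omega f(x;\theta)\,\mathrm dG(\theta),\qquad \Omega\subset\mathbb R .$$

A non-parametric maximum likelihood estimate (NPMLE) $\hat G$ is a maximizer of $l(G)=\sum_i\log f(x_i;G)$ over all distributions on $\Omega$. Its computation is guided by the gradient function

$$d(\theta;G)=\sum_{i=1}^n\frac{f(x_i;\theta)}{f(x_i;G)}-n,\qquad d(H;G)=\int d(\theta;G)\,\mathrm dH(\theta).$$

We have $d(\theta;\hat G)\le0$, with equality on the support of $\hat G$, and

$$\Delta(G)\equiv l(\hat G)-l(G)\le d(\hat G;G)\le\sup_\theta d(\theta;G); \tag{1}$$

see Lindsay (1995).

Each iteration of the constrained Newton method with multiple support points (CNM) of Wang (2007) adds all local maxima of the gradient function to the support, takes one Newton step in the mixing proportions and discards the points left with no mass. Wang's theorem 1 states that the iterates satisfy $\Delta(G_s)\downarrow0$ when the component densities are bounded. His experiments show rapid convergence, but we know of no theorem that accounts for it.

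Rates are available for related algorithms. Conditional gradient methods have error $O(1/s)$ (Zhao and Freund, 2023), and an arithmetic rate for cutting plane methods that drop constraints goes back to Topkis (1970). The closest results concern convex optimization over measures. Flinth *et al.* (2021) proved eventual linear convergence for an exchange method that adds many local maxima and never discards a point. Pieper and Walter (2021) and Bredies *et al.* (2024) did so for methods that add one point and allow discarding. All three optimize the masses exactly at every iteration and assume a non-degenerate solution. In our setting this requires, among other things, that $d(\cdot;\hat G)$ has a negative second derivative at each support point. That fails already for the unit variance normal sample $\{-1,1\}$. For a binomial sample that can be fitted exactly, $d(\cdot;\hat G)$ vanishes identically.

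Algorithms that also move the support points can converge quadratically, as shown by Polyanskiy and Sellke (2025) for generic normal samples and by Hnatiuk and Walter (2025) under non-degeneracy. For arbitrary normal samples in any dimension, Gupta and Mukherjee (2026) gave an algorithm whose cost is polynomial in the reciprocal of the accuracy.

This paper studies CNM itself, with its single Newton step and its immediate discarding. Theorem 1 shows that, in a one-parameter exponential family on a compact interval,

$$\Delta(G_{s+2})\le\rho\,\Delta(G_s)\qquad\text{for all }s\ge0,$$

where $\rho<1$ depends on the sample and on $l(G_0)$. No condition is placed on the sample or on $\hat G$. We then examine the asymptotic ratio when $\hat G$ is non-degenerate with $m$ interior support points. Theorem 2 bounds it by $1/4$, however flat the likelihood, if $m\le2$ or if a diagonal dominance condition holds. Theorem 3 shows that $1/4$ is sharp, so that CNM is not superlinear in general. It also shows that, for $m\ge4$ and suitable samples and starts, the ratio exceeds $1-2^{3-m}$.

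Vectors are written in bold, $\mathbf 1=(1,\dots,1)^{\mathrm T}$, and $\delta_\theta$ is the point mass at $\theta$. Zeros of functions are counted with multiplicity. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

Section 2 analyses one Newton step. Section 3 states the algorithm and derives an error bound for the NPMLE. Section 4 proves the rates of convergence, and Section 5 gives the two examples that limit them.

## 2. Computing mixing proportions

The following assumption is in force throughout.

*Assumption 1.* $\Omega$ is a compact interval, each $f(x_i;\cdot)$ is real analytic on a neighbourhood of $\Omega$, and $G_0$ has finite support and $l(G_0)>-\infty$.

Fix an NPMLE $\hat G$. Let $\mathbf a(\theta)$ have elements $a_i(\theta)=f(x_i;\theta)/f(x_i;\hat G)$, and put

$$\mathbf a(G)=\int\mathbf a\,\mathrm dG,\qquad V(\theta)=-d(\theta;\hat G)=n-\mathbf 1^{\mathrm T}\mathbf a(\theta)\ge0 .$$

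Let $\mathcal F$ be the span of $a_1,\dots,a_n$ and the constants. It has finite dimension, so any norm on it controls any fixed number of derivatives. On $\mathcal G_0=\{G:l(G)\ge l(G_0)\}$ the $a_i(G)$ are bounded above and away from zero. Hence, with $\mathbf u=\mathbf a(G)-\mathbf 1$,

$$\Delta(G)=\int V\,\mathrm dG+\sum_i\{u_i-\log(1+u_i)\}\asymp\int V\,\mathrm dG+\|\mathbf u\|^2,\qquad G\in\mathcal G_0. \tag{2}$$

Let $G\in\mathcal G_0$ be supported in a finite set $T$. For a distribution $H$, let $\mathbf v(H)$ have elements $a_i(H)/a_i(G)-1$, so that $\mathbf 1^{\mathrm T}\mathbf v(H)=d(H;G)$. Wang's *constrained Newton (CN) step on $T$* finds a minimizer $H^*$ of $\|\mathbf v(H)-\mathbf 1\|^2$ among distributions on $T$. With $\mathbf v=\mathbf v(H^*)$, it returns $G'=G+\lambda(H^*-G)$, where $\lambda$ is the first of $1,\sigma,\sigma^2,\dots$ for which

$$l(G')\ge l(G)+\alpha\lambda\mathbf 1^{\mathrm T}\mathbf v .$$

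Here $0<\alpha<\frac12$ and $0<\sigma<1$ are fixed. We call the step *full* if $\lambda=1$. Unless stated otherwise, constants depend only on the family, $\Omega$, the sample, $l(G_0)$, $\alpha$ and $\sigma$.

Part (a) of the next lemma is essentially Wang's lemma 2.

**Lemma 1.** Let $g=l(G')-l(G)$.

(a) $\|\mathbf v\|^2\le\mathbf 1^{\mathrm T}\mathbf v\le Cg$, and the step is full if $g<c$.

(b) Every distribution $H$ on $T$ satisfies $d(H;G)\le C\{g+g^{1/2}\|\mathbf a(H)-\mathbf a(G)\|\}$.

(c) If the step is full, there is a $p\in\mathcal F$ with $p\le0$ on $T$, $p=0$ on the support of $G'$, and $\|p-d(\cdot;G')\|\le Cg$.

*Proof.* The optimality of $H^*$ gives

$$(\mathbf 1-\mathbf v)^{\mathrm T}\{\mathbf v(H)-\mathbf v\}\le0\qquad\text{for all $H$ on $T$}. \tag{3}$$

Taking $H=G$ yields $\|\mathbf v\|^2\le\mathbf 1^{\mathrm T}\mathbf v$. Choose $t_*\in(0,1)$ such that $\log(1+t)\ge t-(1-\alpha)t^2$ for $t\ge-t_*$. If $\lambda\le1$ and all $\lambda v_i\ge-t_*$, then

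$$\sum_i\log(1+\lambda v_i)\ge\lambda\mathbf 1^{\mathrm T}\mathbf v-(1-\alpha)\lambda^2\|\mathbf v\|^2\ge\alpha\lambda\mathbf 1^{\mathrm T}\mathbf v .$$

Since $v_i\ge-1$, the accepted $\lambda$ is at least $\sigma t_*$, and it is 1 if $\|\mathbf v\|\le t_*$. This proves (a). By (3), $d(H;G)\le\mathbf 1^{\mathrm T}\mathbf v+\|\mathbf v\|\,\|\mathbf v(H)\|$, which proves (b).

For (c), let $p(\theta)$ be the left-hand side of (3) at $H=\delta_\theta$. It is non-positive on $T$ and has integral zero under $G'=H^*$, so it vanishes on the support of $G'$. Finally,

$$d(\theta;G')-p(\theta)=\sum_i v_i^2\left\{\frac{a_i(\theta)}{a_i(G')}-1\right\},$$

whose norm is at most $Cg$ by (a). □

## 3. The algorithm and an error bound

*Algorithm 1* (CNM; Wang, 2007). For $s=0,1,\dots$, carry out the following steps.

*Step 1*: stop if $\sup_\theta d(\theta;G_s)=0$. Otherwise let $T_s$ consist of the support of $G_s$ and all local maxima of $d(\cdot;G_s)$ on $\Omega$, including any at the end points.

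*Step 2*: take one CN step on $T_s$ from $G_s$.

*Step 3*: remove the points of zero mass and call the result $G_{s+1}$.

The set $T_s$ is finite by analyticity. As in Wang's theorem, the local maxima and the least squares solution are taken to be exact. If the algorithm stops, we continue the sequence as a constant. Write $\Delta_s=\Delta(G_s)$.

*Assumption 2.* The components form a one-parameter exponential family of one of the following kinds.

(a) $f(x;\theta)=\exp\{x\eta-b(\eta)\}$ is a density with respect to a measure $\nu$, where $\eta=\eta(\theta)$ is analytic, $\eta'\ne0$ on $\Omega$, and $\eta(\Omega)$ lies in the interior of the natural parameter space.

(b) $f(x;\theta)\propto h_x\theta^x$ for $x=0,1,\dots$, with all $h_x>0$, and $\Omega=[0,R]$ with $R$ below the radius of convergence.

(c) $f(x;\theta)$ is binomial with $M$ trials and $\Omega=[0,1]$.

Case (b) covers the Poisson and negative binomial families with the end point 0 included. For the normal family on $\mathbb R$ or the Poisson family on $[0,\infty)$, all local maxima of a gradient function lie within the range of the data. The iterates are then the same as on a large compact interval, so these models are covered too.

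Suppose that $V\not\equiv0$, and let $k(z)$ be the multiplicity of a zero $z\in\Omega$ of $V$. We shall use the following condition in place of non-degeneracy:

$$\text{the vectors }\mathbf a^{(r)}(z),\quad V(z)=0,\quad 0\le r<k(z)/2,\quad\text{are linearly independent.} \tag{4}$$

It says that combinations of the $a_i$ can interpolate at the zeros of $V$ to half their multiplicities. In exponential families it is automatic. The proof refines the count of sign changes by which Lindsay and Roeder (1993) established uniqueness of the NPMLE.

**Lemma 2.** Let assumption 2 hold. If $V\not\equiv0$, then (4) holds. If $V\equiv0$, every non-zero member of $\mathcal F$ has fewer than $\dim\mathcal F$ zeros in $\Omega$.

*Proof.* Recall that a non-zero combination of $N$ functions $\eta\mapsto e^{x\eta}$ with distinct $x$ has at most $N-1$ real zeros. Such functions can therefore match any $N$ Hermite interpolation conditions.

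Consider case (a). If $V\equiv0$, the $a_i$ span $\mathcal F$ and the claim follows at once. Otherwise write

$$U(\eta)\equiv e^{b(\eta)}V=\int e^{x\eta}\,\mathrm d\Lambda(x),\qquad\Lambda=n\nu-\sum_i\frac{\delta_{x_i}}{f(x_i;\hat G)} .$$

The negative part of $\Lambda$ has as its support a set $S$ of $N$ observed values. The positive part $\Lambda^+$ is non-zero because $V\ge0$. Apply to $U$, twice for each $x\in S$, the operator $\phi\mapsto e^{x\eta}(e^{-x\eta}\phi)'$. The result is

$$\int\prod_{x\in S}(t-x)^2e^{t\eta}\,\mathrm d\Lambda^+(t)>0. \tag{5}$$

By Rolle's theorem each operation loses at most one zero. Thus $U$ has at most $2N$ zeros in the interior of the natural parameter space. Zeros interior to $\Omega$ have even multiplicity, so

$$\sum_z\lceil k(z)/2\rceil\le N, \tag{6}$$

unless $\sum_z k(z)=2N$ and both end points are zeros of odd multiplicity. In that event $U$ is negative to the right of its last zero. Each operation then loses exactly one zero, and the remaining zeros are those supplied by Rolle's theorem. So each new function is again negative to the right of the last zero of its predecessor, which contradicts (5). Hence (6) holds, and the functions $f(x;\cdot)$, $x\in S$, give the interpolation required by (4).

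In cases (b) and (c), $V=\sum_x\Lambda_xf(x;\cdot)$, where $\Lambda_x=n$ if $x$ is unobserved. If $V\equiv0$, every $x$ is observed. The family is then binomial and $\mathcal F$ consists of the polynomials of degree at most $M$, which proves the claim.

Otherwise let $k_0\ge0$ be the order of $V$ at 0 and, in case (c), let $k_1\ge0$ be its order at 1. The function $f(x;\cdot)$ has order $x$ at 0 and, in case (c), order $M-x$ at 1. Hence $\Lambda_x=0$ for $x<k_0$ and, in case (c), for $x>M-k_1$. These values are therefore observed and lie outside $S$. By triangularity their densities interpolate to the full orders $k_0$ and $k_1$ at these end points. The densities with $x\in S$ vanish there to at least those orders, and they interpolate at the other zeros by the count leading to (6). □

**Lemma 3.** Under assumption 2 or condition (4), one of the following statements holds.

(i) $\hat G$ has finite support, and for each $\phi\in C^\infty(\Omega)$ there is a $C_\phi$ such that

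$$\left|\int\phi\,\mathrm d(G-\hat G)\right|\le C_\phi\,\Delta(G)^{1/2}\qquad\text{for all }G\in\mathcal G_0 .$$

(ii) The NPMLE is not unique, and $\Delta(G)^{1/2}\le C\sup_\theta d(\theta;G)$ for all $G\in\mathcal G_0$.

*Proof.* By (2), the bound in (i) holds for every $\phi\in\mathcal F$. Under (4), any smooth $\phi$ can be matched by some $\psi\in\mathcal F$ in all derivatives of order $r<k(z)/2$ at every zero $z$. Then $|\phi-\psi|\le CV^{1/2}$ on $\Omega$. Since $\int V^{1/2}\mathrm d\hat G=0$ and $\int V^{1/2}\mathrm dG\le\Delta(G)^{1/2}$, statement (i) follows.

By lemma 2 it remains to consider assumption 2 with $V\equiv0$. Suppose first that $\mathbf 1=\mathbf a(\hat G)$ is on the relative boundary of the convex hull of $\mathbf a(\Omega)$. A supporting hyperplane gives a non-zero $W\in\mathcal F$ with $W\ge0$ and $\int W\mathrm d\hat G=0$. By lemma 2 we can interpolate $\phi$ at the zeros of $W$ to their full multiplicities, so that $|\phi-\psi|\le CW$. As $\int W\mathrm dG\le C\Delta(G)^{1/2}$, statement (i) follows again.

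Finally, suppose that $\mathbf 1$ is in the relative interior. Then every $\theta$ is a support point of some NPMLE. Moreover, there is a fixed $\epsilon>0$ such that, whenever $\mathbf u\ne\mathbf 0$, some $H$ has $\mathbf a(H)=\mathbf 1-\epsilon\mathbf u/\|\mathbf u\|$. Since $\mathbf 1^{\mathrm T}\mathbf u=-\int V\mathrm dG=0$,

$$d(H;G)=\Big(1+\frac{\epsilon}{\|\mathbf u\|}\Big)\sum_i\frac{u_i^2}{1+u_i}\ge c\|\mathbf u\| .$$

Together with (2), this gives (ii). □

## 4. Convergence

### 4.1. Global linear convergence

When $\hat G$ is degenerate, a local maximum of the gradient function can be far from the support point that it should approximate, and only a small mass can be moved to it. We show that its height compensates for its distance. The tool is a standard inequality of Markov type, whose proof is included for completeness.

**Lemma 4.** For every $\phi\in\mathcal F$ and every interval $J\subset\Omega$ of length $|J|>0$,

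$$\sup_J|\phi'|\le C|J|^{-1}\sup_J|\phi| .$$

*Proof.* Take $\|\phi\|=1$. By analyticity, the compact sets $\{(\theta,\phi):\phi^{(r)}(\theta)=0\text{ for all }r\le k\}$ decrease to the empty set as $k$ grows. So, for some $k$, $\max_{r\le k}|\phi^{(r)}(\theta)|\ge c$ for all $\theta$ and $\phi$.

For $J=[\theta,\theta+h]$, the function $t\mapsto\phi(\theta+ht)$ on $[0,1]$ is then a polynomial of degree at most $k$ and norm at least $ch^k$, plus a remainder of $C^1$-norm $O(h^{k+1})$. Equivalence of norms on these polynomials proves the claim for small $h$. Longer intervals are covered by subintervals of a fixed small length. □

**Theorem 1.** Let assumption 1 hold, together with assumption 2 or condition (4). There is a $\rho<1$ such that every sequence created by algorithm 1 satisfies

$$\Delta_{s+2}\le\rho\,\Delta_s\qquad\text{and}\qquad\sup_\theta d(\theta;G_s)\le C\Delta_s^{1/2}\qquad\text{for all }s\ge0 .$$

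If the NPMLE is unique, the 1-Wasserstein distance from $G_s$ to $\hat G$ is at most $C\Delta_s^{1/4}$. If $V\not\equiv0$, then for all large $s$ the iterate $G_s$ has at most $\sum_zk(z)$ support points.

*Proof.* The set $T_s$ contains a global maximum of the gradient function. Hence (1) and lemma 1(b) give

$$\Delta_s\le\sup_\theta d(\theta;G_s)\le C(\Delta_s-\Delta_{s+1})^{1/2}, \tag{7}$$

which includes the second assertion.

Fix $s\ge1$, and write $G=G_s$, $\Delta=\Delta_s$, $d=d(\cdot;G)$ and $\gamma=\Delta_{s-1}-\Delta_{s+1}$. We shall prove that

$$\Delta\le C\gamma. \tag{8}$$

Since $\Delta_{s+1}\le\Delta$, this gives the first assertion with $\rho=C/(1+C)$.

Inequality (8) follows from (7) in case (ii) of lemma 3, and also when $\Delta$ exceeds a fixed constant. It follows from lemma 1(a) if the step that produced $G$ was not full. We may thus assume case (i), that $\Delta$ is small and, by lemma 1(c), that

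$$e\equiv\max\{|d(\theta)|:\theta\in\operatorname{supp}G\}\le C\gamma .$$

Take a support point of $\hat G$ and move the origin there. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 near 0 and to 0 near the other support points of $\hat G$. Put $w=\int\chi\,\mathrm dG$ and $\mathrm d\mu=\chi\,\mathrm dG/w$. By lemma 3, $w\ge c$ and

$$\left|\int\theta\,\mathrm d\mu\right|+\int\theta^2\,\mathrm d\mu\le C\Delta^{1/2}. \tag{9}$$

Let $H$ be a distribution on $T_s$ that also satisfies a bound of the form (9). A Taylor expansion about 0 shows that $\|\mathbf a(H)-\mathbf a(\mu)\|\le C\Delta^{1/2}$. Applying lemma 1(b) to the distribution $G+w(H-\mu)$, and using $d(G;G)=0$ and $d(\mu;G)\le e$, we obtain

$$d(H;G)\le C\{\gamma+(\gamma\Delta)^{1/2}\}. \tag{10}$$

We claim that $d(0)$ obeys the same bound. This is clear if $d(0)\le e$. Otherwise let $J$ be the connected component of $\{\theta\in\Omega:d(\theta)>e\}$ that contains 0. It contains no support point of $G$. The maximum of $d$ over $J$ is attained at a local maximum $y\in T_s$, and by reflection we may assume that $y\ge0$.

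If $\mu$ has no negative support point, all its mass lies beyond $y$. Then $y\le C\Delta^{1/2}$ by (9), and (10) with $H=\delta_y$ bounds $d(y)\ge d(0)$.

Otherwise let $t$ be the largest negative support point of $\mu$, and put

$$H=(1-\lambda)\delta_t+\lambda\delta_y,\qquad\lambda=\frac{|t|}{|t|+y}.$$

This distribution has mean 0 and second moment $|t|y$. Since $\mu$ has no mass in $(t,y)$,

$$0\le\int(\theta-t)(\theta-y)\,\mathrm d\mu=\int\theta^2\mathrm d\mu-(t+y)\int\theta\,\mathrm d\mu-|t|y .$$

Thus $|t|y\le C\Delta^{1/2}$, and (10) applies to $H$.

The left end point $-\beta$ of $J$ satisfies $t\le-\beta<0$ and $d(-\beta)=e$. On $[-\beta,y]$ we have $0\le d-e\le d(y)$. Lemma 4 therefore gives

$$d(0)-e\le C\frac{\beta}{\beta+y}\,d(y)\le C\lambda\,d(y)\le C\{d(H;G)+e\},$$

which proves the claim. Averaging over the support points of $\hat G$ and using (1), we find $\Delta\le C\{\gamma+(\gamma\Delta)^{1/2}\}$. This implies (8).

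If the NPMLE is unique, case (i) holds. Take a smooth partition of unity $\{\chi_j\}$ with $\chi_j=1$ near the $j$th support point $z_j$ of $\hat G$. Applying lemma 3 to $\chi_j$ and to $\chi_j(\theta)(\theta-z_j)^2$ gives the Wasserstein bound.

Finally, all steps are eventually full, and the functions $p$ of lemma 1(c) converge to $-V$ in $\mathcal F$. If $V\not\equiv0$, Rolle's theorem shows that they eventually have at most $k(z)$ zeros near each $z$, and they have none elsewhere. This bounds the support size. □

In particular, the usual stopping rule $\sup_\theta d(\theta;G_s)\le\epsilon$ is met after $O\{\log(1/\epsilon)\}$ iterations.

### 4.2. The asymptotic ratio

Call $\hat G=\sum_{j=1}^m\pi_j\delta_{z_j}$, with all $\pi_j>0$, *non-degenerate* if the $z_j$ are interior to $\Omega$ and are the only zeros of $V$, each $\kappa_j=V''(z_j)$ is positive, and the $\mathbf a(z_j)$ are linearly independent. Condition (4) then holds. Theorem 1 eventually bounds the support size by $2m$, in line with what Wang observed numerically.

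Let $\mathbf b_j$ be the projection of $\mathbf a'(z_j)$ on the orthogonal complement of $\mathbf a(z_1),\dots,\mathbf a(z_m)$, and define

$$\mathbf B=(\mathbf b_j^{\mathrm T}\mathbf b_k),\qquad\mathbf K=\operatorname{diag}(\kappa_j)^{-1}\,\mathbf B\,\operatorname{diag}(\pi_j).$$

Fix small disjoint intervals $I_j$ centred at the $z_j$, on which $V''\ge c$. Points of $I_j$ will be described by their displacements from $z_j$.

**Lemma 5.** Let $\hat G$ be non-degenerate, let $\Delta(G)\le h^2$ with $h$ small, and let $G'$ result from a CN step from $G$ on a finite set $T$. Then $G'$ has one or two support points in each $I_j$ and none elsewhere, and $d(\cdot;G')$ has exactly one local maximum $y_j$ in $I_j$. All these displacements are $O(h)$, and $\sup_\theta d(\theta;G')=O(h^2)$. If $\xi_j$ is the conditional mean displacement of $G'$ on $I_j$, then

(a) $\mathbf y=-\mathbf K\boldsymbol\xi+O(h^2)$;

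(b) $|t-y_j|\le|t^*-y_j|+O(h^2)$ for every support point $t$ of $G'$ in $I_j$ and every point $t^*$ of $T$ in $I_j$;

(c) $\Delta(G')^{1/2}\le C(\max|t|+h^2)$, the maximum being over all support points of $G'$.

*Proof.* The step is full by lemma 1, and $\mathbf u=\mathbf a(G')-\mathbf 1=O(h)$ by (2). Both $d(\cdot;G')$ and the function $p$ of lemma 1(c) equal $-V-\mathbf u^{\mathrm T}\mathbf a+O(h^2)$ in $\mathcal F$. They are thus strongly concave on each $I_j$ and negative outside these intervals. Their maximizers in $I_j$ are $O(h)$ and differ by $O(h^2)$. As $p$ vanishes on the support of $G'$, there are at most two support points in each $I_j$ and none elsewhere.

We have $\int V\mathrm dG'\le h^2$. Linear independence of the $\mathbf a(z_j)$ then gives $G'(I_j)=\pi_j+O(h)$, so each $I_j$ has a support point with displacement $O(h)$. Evaluating $p$ there shows that $\mathbf u^{\mathrm T}\mathbf a(z_j)=O(h^2)$. Hence

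$$p(z_j+t)\le-ct^2+Ch|t|+Ch^2 .$$

It follows that all support points have displacement $O(h)$ and that $\sup_\theta d(\theta;G')=O(h^2)$.

Now expand $\mathbf u$ about the $z_j$ and project it orthogonally to the $\mathbf a(z_j)$. The projection changes $\mathbf u$ by $O(h^2)$, so

$$\mathbf u=\sum_j\pi_j\xi_j\mathbf b_j+O(h^2).$$

With (2) this gives (c). With the stationarity condition $\kappa_jy_j+\mathbf u^{\mathrm T}\mathbf a'(z_j)=O(h^2)$ it gives (a). For (b) we may assume that $t^*=O(h)$. At a distance $r=O(h)$ from its maximizer, $p$ falls by $\frac12\kappa_jr^2\{1+O(h)\}$. Since $p(z_j+t)=0\ge p(z_j+t^*)$, (b) follows. □

On dividing by $h$ and passing to a limit, we obtain the *local problem*: given finite sets $S_j\subset\mathbb R$, find $\boldsymbol\xi$ and $\mathbf y$ such that

$$\mathbf y=-\mathbf K\boldsymbol\xi,\qquad\xi_j\in\operatorname{conv}\{\text{points of $S_j$ nearest to }y_j\}. \tag{11}$$

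Nearest points are monotone in $y_j$, so two solutions satisfy $\sum_j\pi_j\kappa_j(\xi_j-\bar\xi_j)(y_j-\bar y_j)\ge0$. If $\mathbf B$ is non-singular, this sum is a negative definite form in $\boldsymbol\xi-\bar{\boldsymbol\xi}$. The solution of (11) is then unique.

If $I_j$ holds two support points, the next point added is essentially their midpoint. For cutting planes in one variable this bisection behaviour is classical; see Wolfe (1970). Here $m$ bisections are coupled through $\mathbf K$, and each can lose an end point of its interval. The following condition controls the coupling: either $\mathbf B$ has rank at most 1, or it is non-singular and there are $w_j>0$ such that

$$(\mathbf B^{-1})_{jj}\,w_j>\sum_{k\ne j}|(\mathbf B^{-1})_{jk}|\,w_k,\qquad j=1,\dots,m. \tag{12}$$

We call this the *dominance condition*. It does not involve the curvatures $\kappa_j$. It always holds for $m\le2$, since every positive definite $2\times2$ matrix satisfies (12) for suitable weights.

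**Theorem 2.** Let assumption 1 hold, and let $\hat G$ be non-degenerate and satisfy the dominance condition. Then every sequence created by algorithm 1 satisfies

$$\limsup_{s\to\infty}\Delta_s^{1/s}\le\tfrac14,\qquad\limsup_{s\to\infty}\{\sup_\theta d(\theta;G_s)\}^{1/s}\le\tfrac14 .$$

*Proof.* Put $\|\mathbf x\|_*=\max_j\kappa_j|x_j|/w_j$. We need the following property:

$$\text{if }\mathbf x=\mathbf K\boldsymbol\zeta\ne\mathbf 0,\text{ then }x_j\zeta_j>0\text{ for some $j$ that attains }\|\mathbf x\|_* . \tag{13}$$

Under (12) it follows from $\pi_j\zeta_j=\sum_k(\mathbf B^{-1})_{jk}\kappa_kx_k$. If $\mathbf B=\boldsymbol\beta\boldsymbol\beta^{\mathrm T}$, take $w_j=|\beta_j|$, or $w_j=1$ when $\beta_j=0$. Every $j$ with $x_j\ne0$ then attains the norm, and $\sum_j\pi_j\kappa_jx_j\zeta_j>0$, so (13) holds again.

Assume that the algorithm does not stop, and let $h_s=\Delta_s^{1/2}$, which tends to 0. Let $r_{sj}$ be the largest distance from the local maximum of $d(\cdot;G_s)$ in $I_j$ to a support point of $G_s$ in $I_j$. Apply lemma 5 with $h=h_{s-1}$ to both $G_s$ and $G_{s+1}$. For $G_s$ we have $|\xi_j-y_j|\le r_{sj}$ and $\boldsymbol\xi-\mathbf y=(\mathbf I+\mathbf K)\boldsymbol\xi+O(h^2)$. The eigenvalues of $\mathbf K$ are non-negative, so $\mathbf I+\mathbf K$ is invertible, and parts (a) and (c) give

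$$h_s\le C\|\mathbf r_s\|_*+o(h_{s-1}). \tag{14}$$

We claim that also

$$\|\mathbf r_{s+1}\|_*\le\tfrac12\|\mathbf r_s\|_*+o(h_{s-1}). \tag{15}$$

Divide all displacements at iterations $s$ and $s+1$ by $h_{s-1}$. They are bounded, so it suffices to prove $\|\mathbf r'\|_*\le\frac12\|\mathbf r\|_*$ for every subsequential limit, where primes refer to iteration $s+1$.

In the limit, the old support points in $I_j$ belong to $\{y_j-r_j,y_j+r_j\}$. Together with $y_j$ they form the set $S_j$ for which $(\boldsymbol\xi',\mathbf y')$ solves (11). The new support points are nearest points of $S_j$ to $y'_j$, so $r'_j\le|y'_j-y_j|$. There is nothing more to prove if $\mathbf y'=\mathbf y$.

Otherwise, (13) gives a $j$ that attains $\|\mathbf y'-\mathbf y\|_*$ and has $(y'_j-y_j)(\xi'_j-\xi_j)<0$. Say $y'_j>y_j$. If $y'_j-y_j>r_j/2$, the only nearest point of $S_j$ to $y'_j$ is $\max S_j$. Then $\xi'_j=\max S_j\ge\xi_j$, a contradiction. Thus $\|\mathbf r'\|_*\le\|\mathbf y'-\mathbf y\|_*\le\frac12\|\mathbf r\|_*$, which proves (15).

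For any $\lambda\in(\frac12,1)$, induction on (14) and (15) from a sufficiently large index gives $\|\mathbf r_s\|_*\le A\lambda^s$ and $h_s\le2CA\lambda^s$ for some $A$. This proves the first assertion. The second follows because $\sup_\theta d(\theta;G_s)=O(\Delta_{s-1})$ by lemma 5. □

## 5. Examples

The two examples in this section prove the following result.

**Theorem 3.**

(a) For every $q\in(0,\frac14)$ there are a normal sample with a non-degenerate one-point NPMLE and a start $G_0$ such that $\Delta_{s+1}/\Delta_s\to q$.

(b) For every $m\ge4$ there are a sample from the binomial family with $2m$ trials, having a non-degenerate $m$-point NPMLE, and a start $G_0$ such that

$$\liminf_{s\to\infty}\Delta_s^{1/s}>1-2^{3-m}.$$

### 5.1. Example 1

Take unit variance normal components, $\Omega=[-1,1]$ and the sample $\{-x,x\}$ with $0<x^2<\frac13$. For $\hat G=\delta_0$ we find

$$V(\theta)=2\{1-e^{-\theta^2/2}\cosh(x\theta)\},$$

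which is positive for $\theta\ne0$. So $\delta_0$ is a non-degenerate NPMLE, with $K=x^2/(1-x^2)\in(0,\frac12)$ and $\Delta(\delta_t)=t^2$.

Suppose that $G_s=\delta_t$ with $t$ small, say $t>0$. By lemma 5 with $T=\{t\}$, the point added near 0 is $y=-Kt+O(t^2)$. The next iterate has mean $\xi'\ge y$, so its local maximum satisfies $y'\le K^2t+O(t^2)$. The midpoint of $y$ and $t$ is $(1-K)t/2+O(t^2)$, and $K^2<(1-K)/2$. Lemma 5(b) therefore excludes $t$ from the new support, and $G_{s+1}=\delta_y$.

By induction $\Delta_{s+1}/\Delta_s\to K^2$, which can be any number in $(0,\frac14)$. This proves part (a).

### 5.2. Example 2

We construct a sample for which the $m$ local means must move almost together. At each iteration their movement is stopped by one interval $I_j$ that has no point further in the required direction.

*The sample.* Let $\epsilon>0$ be small and rational, and put

$$z_j=\tfrac12+j\epsilon,\qquad\omega(\theta)=\prod_{j=1}^m(\theta-z_j),\qquad\hat G=\sum_j\pi_j\delta_{z_j},\quad\pi_j\propto\omega'(z_j)^{-2}.$$

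The $\pi_j$ do not depend on $\epsilon$. Expand $\omega^2=\sum_xc_xf(x;\cdot)$ in the binomial densities with $2m$ trials, and give $x$ the frequency

$$n_x=nf(x;\hat G)(1-\epsilon^{2m-3}c_x).$$

The ratios $n_x/n$ are rational and bounded away from zero as $\epsilon\to0$. They sum to 1 because $\int\omega^2\mathrm d\hat G=0$. Let $n$ be a common denominator. Then $V=n\epsilon^{2m-3}\omega^2$, so $\hat G$ is an NPMLE. The $a_i$ span all polynomials of degree at most $2m$, so $\hat G$ is non-degenerate and $\mathbf B$ is non-singular.

We next find the limit of $\mathbf K$, with constants depending only on $m$. The product $\pi_j\kappa_j=\kappa\asymp n\epsilon^{4m-5}$ does not depend on $j$. Hence $\mathbf K$ is symmetric, and

$$\mathbf y^{\mathrm T}\mathbf K^{-1}\mathbf y=\kappa^{-1}\min\{\|\mathbf u\|^2:\mathbf u^{\mathrm T}\mathbf a(z_j)=0,\ \mathbf u^{\mathrm T}\mathbf a'(z_j)=\kappa_jy_j\text{ for all }j\}.$$

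The constraints say that $\mathbf u^{\mathrm T}\mathbf a=\omega\psi$, where $\psi$ is a polynomial of degree at most $m$ with $\psi(z_j)=2n\epsilon^{2m-3}\omega'(z_j)y_j$. For given $\psi$, the least value of $\|\mathbf u\|^2$ is $\asymp\|\psi\|^2/n$, in any fixed norm on polynomials.

Write $\psi$ in the Newton basis with nodes $z_1,\dots,z_m$, which is uniformly equivalent to the monomial basis. The coefficient of $\omega$ is free, and the others are the divided differences of $\psi$ of orders $0,\dots,m-1$. That of order $m-1$ equals $2n\epsilon^{2m-3}\sum_jy_j$, and the lower ones are $O(n\epsilon^{2m-2}\|\mathbf y\|)$. Therefore

$$c\,\epsilon^{-1}(\mathbf 1^{\mathrm T}\mathbf y)^2\le\mathbf y^{\mathrm T}\mathbf K^{-1}\mathbf y\le C\{\epsilon^{-1}(\mathbf 1^{\mathrm T}\mathbf y)^2+\epsilon\|\mathbf y\|^2\}.$$

So one eigenvalue of $\mathbf K^{-1}$ tends to infinity. The other $m-1$ are $O(\epsilon)$, with eigenvectors asymptotically orthogonal to $\mathbf 1$. Consequently

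$$\mathbf P\equiv(\mathbf I+\mathbf K^{-1})^{-1}\to\mathbf P_0\equiv\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/m\qquad\text{as }\epsilon\to0. \tag{16}$$

The relation $\mathbf y=-\mathbf K\boldsymbol\xi$ is equivalent to $\mathbf y=\mathbf P(\mathbf y-\boldsymbol\xi)$. For $\mathbf P=\mathbf P_0$ it says that the $y_j$ sum to zero and the $\xi_j$ are all equal.

*The limiting iteration.* Consider (11) with $\mathbf P=\mathbf P_0$, and label the intervals $0,\dots,m-1$. Suppose that interval 0 holds one support point $\tau_0$, and that interval $i\ge1$ holds the two points $\tau_i-\ell_i$ and $\tau_i$. Call $\mathbf X=(\tau_0,\dots,\tau_{m-1},\ell_1,\dots,\ell_{m-1})$ the *configuration*, and define

$$\ell_0=2\sum_{i\ge0}\tau_i-\sum_{i\ge1}\ell_i .$$

The local maxima are then $y_i=\tau_i-\ell_i/2$ for all $i\ge0$, and every $\xi_i$ equals $\tau_0$. Call $\mathbf X$ *admissible* if

$$\ell_0>0,\qquad\tau_i-\ell_i<\tau_0<\tau_i\quad(i\ge1). \tag{17}$$

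Define a linear map $\mathbf X'=\mathbf A\mathbf X$ by

$$\tau'_0=\tau_{m-1}-\ell_{m-1},\qquad\tau'_{i+1}=\tau_i,\qquad\ell'_{i+1}=\ell_i/2\qquad(0\le i\le m-2).$$

Thus interval $i\le m-2$ keeps $y_i$ and $\tau_i$ and is relabelled $i+1$. Interval $m-1$ keeps only its leftmost point and is relabelled 0. If $\mathbf X$ and $\mathbf X'$ are both admissible, $\mathbf X'$ solves the local problem for the next iteration. Indeed, each retained pair consists of adjacent points that enclose $\tau'_0$, while $y'_0<\tau'_0$ makes the leftmost point the only nearest one in the remaining interval.

The map $\mathbf A$ induces a map on $(\ell_0,\dots,\ell_{m-1})$, since

$$\ell'_0=\tfrac12(\ell_0+\dots+\ell_{m-2})-\ell_{m-1}.$$

Multiplying the characteristic equation of the induced map by $2\lambda-1$ gives

$$(2\lambda)^m(1-\lambda)=3\lambda-1. \tag{18}$$

On the subspace $\ell_0=\dots=\ell_{m-1}=0$, $\mathbf A$ is a cyclic shift. So all its other eigenvalues have modulus 1.

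At $\lambda_0=1-2^{2-m}$ the left-hand side of (18) equals $4\lambda_0^m$ and exceeds the right-hand side. For $m=4$ the two values are $81/64$ and $5/4$, and for $m\ge5$ we have $4\lambda_0^m>2$. At 1 the inequality is reversed, so (18) has a root $\lambda\in(\lambda_0,1)$. This root is simple, because the logarithm of the ratio of the two sides is concave on $[\frac34,1)$ and positive at $\lambda_0$.

A complex root $\zeta$ with $|\zeta|=\lambda$ satisfies

$$(2\lambda)^{2m}(1+\lambda^2-2\operatorname{Re}\zeta)=1+9\lambda^2-6\operatorname{Re}\zeta .$$

As $(2\lambda)^{2m}>3$, this determines $\operatorname{Re}\zeta$, and so $\zeta=\lambda$. Hence $\lambda$ is a simple eigenvalue of $\mathbf A$, and the only one of its modulus.

Using (18), one checks that an eigenvector $\mathbf E$ is given by

$$\tau_i=\lambda^{-i},\qquad\ell_i=2^{m-1-i}\lambda^{-i}(1-\lambda^m)\qquad(0\le i\le m-1).$$

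It is admissible, since $\tau_i-\ell_i\le\lambda^{m-i}<1<\tau_i$ for $i\ge1$. The limiting iteration therefore has the orbit $\lambda^s\mathbf E$.

*The actual iteration.* Write $\mathbf X=t(\mathbf E+\mathbf U+\mathbf W)$, where $\mathbf U$ and $\mathbf W$ lie in the spectral subspaces of $\mathbf A$ for moduli below and above $\lambda$ respectively. Choose norms in which $\mathbf A/\lambda$ strictly contracts the first subspace and its inverse strictly contracts the second. Fix $\beta>0$ so small that $\mathbf X$ and $\mathbf A\mathbf X$ satisfy (17), with margins at least $ct$, throughout the cone

$$\mathcal C=\{t>0,\ \|\mathbf U\|\le\beta,\ \|\mathbf W\|\le\beta\}.$$

Given $\mathbf X_0\in\mathcal C$ with scale $t_0$, let $G_0$ maximize $l$ among distributions on its $2m-1$ points.

We claim that the following holds for any small $\gamma>0$, if first $\epsilon$ and then $t_0$ are sufficiently small. As long as $\mathbf X_0,\dots,\mathbf X_s\in\mathcal C$, the support of $G_{s+1}$ is, after relabelling, a configuration $\mathbf X_{s+1}$ that depends continuously on $\mathbf X_0$, and

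$$\|\mathbf X_{s+1}-\mathbf A\mathbf X_s\|\le\gamma t_s. \tag{19}$$

The proof is by induction, along with the bound $\Delta_s^{1/2}\le C't_s$, where $C'$ may depend on the sample. The constants of lemma 5 are taken for the fixed set $\{G:\Delta(G)\le1\}$. By (19), $t_{s+1}/t_s=\lambda+O(\gamma)\in(\frac12,1)$. So the lemma applies to $G_s$ and $G_{s+1}$ with $h\asymp t_s$.

By part (b) of the lemma, the local maxima for $G_s$ in the intervals $i\ge1$ are the midpoints, up to $O(t_s^2)$. Given these and $\xi_0=\tau_0$, the relation $\mathbf y=\mathbf P(\mathbf y-\boldsymbol\xi)$ is a linear system for $y_0,\xi_1,\dots,\xi_{m-1}$, and it is non-singular at $\mathbf P_0$. By part (a) and (16), $y_0$ therefore differs from $\tau_0-\ell_0/2$ by an arbitrarily small multiple of $t_s$.

Now retain the same points as in the limiting iteration and solve the corresponding linear system. The strict inequalities (17) persist, so the result solves (11) for the actual $\mathbf K$. It is the only solution. Every limit of the actual $(\boldsymbol\xi',\mathbf y')/t_s$ as $t_s\to0$ solves (11) for the limiting point sets. By compactness, the actual values therefore differ from this solution by $o(t_s)$, uniformly over the cone.

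Part (b) of the lemma now excludes all other points from the support of $G_{s+1}$. Both points of each pair have positive mass, because their mean lies strictly between them. This proves (19), and part (c) preserves the bound on $\Delta_{s+1}$. The new points are non-degenerate maxima, and the masses solve a least squares problem with linearly independent columns on the known support. Both depend continuously on $G_s$.

To start the induction, (2) gives $\Delta_0=O(t_0^2)$, by comparison with a distribution that has mass $\pi_j$ at one point in each interval. The distribution $G_0$ is unique, depends continuously on $\mathbf X_0$ and is fixed by the CN step on its $2m-1$ points. So lemma 5 applies to it, and the argument just given shows that all these points have positive mass. This proves the claim.

By Appendix A, $\mathbf X_0$ can be chosen so that $\mathbf X_s\in\mathcal C$ for all $s$. For small $\beta$, the single point of $\mathbf X_s$ has displacement at least $t_s/2$, and its mass is bounded below. Thus (2) gives $\Delta_s\ge ct_s^2$. For small $\gamma$ we conclude that

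$$\liminf_{s\to\infty}\Delta_s^{1/s}\ge\{\lambda-O(\gamma)\}^2>\lambda_0^2>1-2^{3-m}.$$

This completes the proof of theorem 3. □

Example 2 shows that $\rho$ in theorem 1 cannot be a universal constant, and that for $m\ge4$ the dominance condition cannot simply be omitted from theorem 2. Its start is specially chosen, and we make no claim about typical starts. Whether the bound $1/4$ always holds for $m=3$ is left open.

## Appendix A: Choice of the start in example 2

We use the Lyapunov–Perron argument from stable manifold theory. Constants here depend only on $m$. Fix $t_0$, and take $\mathbf U_0=\mathbf 0$ and $\|\mathbf W_0\|\le\beta/2$. Let $\mathbf L=\mathbf A/\lambda$. While the configurations remain in $\mathcal C$, (19) gives

$$\mathbf U_{s+1}=\mathbf L\mathbf U_s+O(\gamma),\qquad\mathbf W_{s+1}=\mathbf L\mathbf W_s+\mathbf e_s,\qquad\|\mathbf e_s\|\le C\gamma .$$

For small $\gamma$ the first relation preserves $\|\mathbf U_s\|\le\beta$, so only $\mathbf W_s$ needs to be controlled.

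Let $\chi$ be continuous with values in $[0,1]$, equal to 1 on $[0,\beta/2]$ and to 0 on $[3\beta/4,\infty)$. Put $\chi_s=\prod_{i\le s}\chi(\|\mathbf W_i\|)$, and define

$$\Psi(\mathbf W_0)=-\sum_{s\ge0}\chi_s\,\mathbf L^{-s-1}\mathbf e_s,$$

where all terms are zero from the first $s$ with $\chi_s=0$. Each term is continuous in $\mathbf W_0$, since the cut-off vanishes before the boundary of the cone is reached. The series converges uniformly, and $\|\Psi\|\le C\gamma\le\beta/2$. By Brouwer's theorem, $\Psi$ has a fixed point.

At this fixed point, if $\chi_0=\dots=\chi_{s-1}=1$, then

$$\mathbf W_s=\mathbf L^s\mathbf W_0+\sum_{i<s}\mathbf L^{s-1-i}\mathbf e_i=-\sum_{i\ge s}\chi_i\,\mathbf L^{s-1-i}\mathbf e_i .$$

Hence $\|\mathbf W_s\|\le C\gamma\le\beta/2$ and $\chi_s=1$. By induction, $\mathbf X_s\in\mathcal C$ for all $s$.
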